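# How Deep Can DropEdge Go? Linear Smoothing Depth on Every Vertex-Transitive Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep graph convolutional network (GCN) drives its features towards a subspace that records only connected components and degrees. DropEdge counters this over-smoothing by deleting edges at random. We ask for how many layers the best dropping rate can postpone it. We prove that on every connected vertex-transitive graph with $N$ nodes, some rate makes the expected smoothing depth at least $cN$, where $c>0$ is an absolute constant. On an arbitrary connected graph, the same holds with $N$ replaced by the size of the smallest automorphism orbit. The complete graph shows that the exponent is optimal. In probabilistic terms, the linear relaxation time of the critical Erdős–Rényi graph is, in expectation, a lower bound for percolation on all finite connected transitive graphs. No assumption on degree, dimension or expansion is needed, nor is the triangle condition.

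## 1 Introduction

A GCN [3] computes node representations by repeatedly averaging over neighborhoods. Stacking layers lets a node see further, but it also causes *over-smoothing* [4]. The features approach a subspace $\mathcal M$ at a geometric rate $\lambda$, which is the largest nontrivial eigenvalue, in modulus, of the normalized adjacency matrix [5]. The number of layers available before this happens is about $1/(1-\lambda)$.

Huang et al. [1] analyze DropEdge [2] as a remedy. Each edge is dropped with probability $p$, and the remaining graph is normalized again. They prove that $\mathcal M$ can only gain dimensions. They also prove that the eigenvalues of the renormalized *expected* adjacency matrix tend to $1$ as $p\to1$.

The network, however, runs on a *sampled* graph, and there the two effects compete. A weak connection slows smoothing only until it breaks. After that its eigenvector joins $\mathcal M$, and each piece smooths separately. As $p\to1$ the pieces become tiny and converge almost at once. This raises two questions: *how large can a suitable dropping rate make the smoothing depth of the sampled graph?* and *is there a guarantee that does not depend on the geometry of the graph?*

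Some hypothesis is necessary, because on a star $1/(1-\lambda)\le2$ whichever edges are dropped. We show that symmetry is enough. Our contributions are the following.

- On every connected graph, some dropping rate gives expected smoothing depth at least a constant times the size of the smallest automorphism orbit. For vertex-transitive graphs this is linear in $N$.
- We derive this from a gap theorem for percolation: a distinguished cluster cannot lose its identity unless smoothing is slow.
- On the complete graph, no rate gives expected depth above $O(N\log^6N)$.

## 2 Related Work

**Over-smoothing and edge dropping.** Oono and Suzuki [5] proved geometric convergence to $\mathcal M$, and Huang et al. [1] extended the analysis to several architectures. Singh et al. [6] study the mean propagation matrix under DropEdge. Deleting an edge can enlarge the normalized spectral gap [7], a fact used for rewiring in [8]. When all expected degrees are much larger than $\log N$, the sampled normalized Laplacian stays close to the original one [9]. These works do not bound the best smoothing depth attainable by the sampled graph.

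**Random walks on percolation clusters.** This is the closest earlier work. Nachmias and Peres [10] proved that the largest cluster of the critical random graph has mixing time of order $N$. Their theorem also covers clusters of size of order $N^{2/3}$ in graphs of maximum degree $d$, provided the retention probability is at most $(1+O(N^{-1/3}))/(d-1)$. The same order holds under the finite triangle condition [11] and on high-dimensional tori [12]. Ding, Lubetzky and Peres [13] treat the random graph just outside its critical window.

Where they apply, these results are more precise than ours, since they locate the rate and describe typical samples. All of them rely on mean-field behavior. We know of no earlier linear bound for all transitive graphs.

**Other related works.** Our proof borrows several ideas.

- Bounding a conditional pivotal probability by the density of a large cluster is the mechanism in Vanneuville's proof [15] of the mean-field bound [14]. Easo [17] used it on finite transitive graphs.
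- Links between uniqueness and concentration of a giant cluster appear in Easo and Hutchcroft [16].
- Our tail bound from disjoint connected pieces follows Hutchcroft [18].
- Estimates that are uniform over subgraphs, and chains of small cuts, are used in [10].

## 3 Preliminaries

### 3.1 Graph notation and the spectrum

Let $G$ be a finite connected simple graph with $N$ nodes. Let $N_0$ be the size of the smallest orbit of its automorphism group on the nodes, so that $N_0=N$ when $G$ is vertex-transitive.

For a spanning subgraph $\omega$ with adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$, put
$$\hat{\mathbf D}=\mathbf D+\mathbf I,\qquad \hat{\mathbf A}=\hat{\mathbf D}^{-1/2}(\mathbf A+\mathbf I)\hat{\mathbf D}^{-1/2}.$$
We call the components of $\omega$ *clusters* and identify them with their node sets. The eigenspace $\mathcal M$ of the eigenvalue $1$ is spanned by the vectors $\hat{\mathbf D}^{1/2}\mathbf 1_C$, where $C$ ranges over the clusters. All other eigenvalues lie in $(-1,1)$ [5]. Let $\lambda(\omega)$ be their largest modulus, or $0$ if there are none.

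### 3.2 GCN and DropEdge

**GCN.** A layer computes $\mathbf H_{l+1}=\mathrm{ReLU}(\hat{\mathbf A}\mathbf H_l\mathbf W_l)$. Write $d_{\mathcal M}$ for the Frobenius distance to the matrices whose columns lie in $\mathcal M$. If all $\|\mathbf W_l\|\le1$, then [5, 1]
$$d_{\mathcal M}(\mathbf H_l)\le\lambda^l\,d_{\mathcal M}(\mathbf H_0).\tag{1}$$
Equality can hold at every depth. Take one channel, $\mathbf W_l=1$, and an eigenvector for $\pm\lambda$, and add a multiple of $\hat{\mathbf D}^{1/2}\mathbf 1$ large enough to make the input nonnegative.

**DropEdge.** Each edge of $G$ is kept, or *open*, independently with probability $q=1-p$. All layers share the resulting graph $\omega$. This is bond percolation on $G$. We write $\omega-S$ for the deletion of a node set and $\omega\setminus D$ for the deletion of an edge set.

We use two standard inequalities [19]. By Harris's inequality, decreasing events are positively correlated. By the BK inequality, an increasing event of probability $a$ has $r$ edge-disjoint open witnesses with probability at most $a^r$.

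## 4 Analyses

We first state the main theorem. We then derive it from a gap theorem and show that its exponent is optimal.

### 4.1 The Smoothing Depth of DropEdge

**Definition 1 (Smoothing depth).** The smoothing depth of $\omega$ is $T(\omega)=1/(1-\lambda(\omega))$.

By (1) and its equality case, $T$ is, up to constants, the number of layers needed to halve $d_{\mathcal M}$ for every input.

**Theorem 1 (Linear Depth Theorem).** *There is an absolute constant $c>0$ such that every finite connected graph has a dropping rate $p\in(0,1)$ with*
$$\mathbb E\,T(\omega)\ \ge\ cN_0 .$$
*In particular, $\max_p\mathbb E\,T\ge cN$ on every connected vertex-transitive graph.*

**Remark 1.** The theorem covers all connected Cayley graphs, including tori of every dimension, with the same constant. On a transitive expander of bounded degree, the depth is $O(1)$ at both $p=0$ and $p=1$, yet it is $\Omega(N)$ in between.

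**Remark 2.** In general $N_0$ cannot be replaced by $N$. A star with $n$ leaves has nontrivial eigenvalues only among $\frac12$ and $\frac1{n+1}-\frac12$. Hence $T\le2$ for every subgraph of a star.

**Remark 3.** The proof uses $T$ only through chains of bridges (Lemma 1). The theorem therefore also holds for the largest relaxation time of lazy simple random walk on a cluster.

### 4.2 Why a Slow Dropping Rate Exists

The natural plan is to follow the giant cluster as $p$ grows, until it breaks apart. On a general graph, size alone need not identify this cluster, because unrelated clusters could be just as large. We therefore allow any monotone symmetric rule for identifying it.

**Definition 2 (Family).** A *family* $\mathcal B$ is a collection of nonempty node sets that is closed under taking supersets. It is *invariant* if every automorphism of $G$ preserves it. For a subgraph $\Gamma$, let $V_{\mathcal B}(\Gamma)$ be the total size of the components of $\Gamma$ that belong to $\mathcal B$. This is an increasing function of $\Gamma$.

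**Definition 3 (Defect).** Let
$$\operatorname{def}(q)=\min_{k,\mathcal E}\ \mathbb P_q\big(V_{\mathcal E}(\omega)\notin[k,2k)\big).$$
Here $k\in\{1,\dots,N\}$, and $\mathcal E$ ranges over the invariant families whose members all have at least $k$ nodes.

A small defect means that some rule almost always selects exactly one cluster, of predictable size.

**Theorem 2 (Gap Theorem).** *There are absolute constants $\varepsilon,c\in(0,1)$ such that, for every $G$ and every $q\in(0,1)$,*
$$\mathbb E\,T\le cN_0\ \text{ and }\ \operatorname{def}(q)\le\varepsilon\quad\Longrightarrow\quad \operatorname{def}(q)\le\varepsilon/2 .$$

Appendix A contains the proof.

*Proof of Theorem 1.* Since $T\ge1$, we may assume $N_0\ge2$. The defect is a minimum of finitely many polynomials in $q$, so it is continuous. Connectivity gives $\operatorname{def}(1)=0$, by taking $k=N$.

At $q=0$ all clusters are singletons. Then either $V_{\mathcal E}=0$, or $k=1$ and $V_{\mathcal E}\ge N_0\ge2$. Hence $\operatorname{def}(0)=1$.

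So some $q\in(0,1)$ has $\operatorname{def}(q)=\varepsilon$. At this $q$, Theorem 2 forces $\mathbb E\,T>cN_0$. ∎

Theorem 2 rests on two facts. If $\mathbb E\,T\ll N_0$, a short exploration from a node predicts whether its cluster is the distinguished one (Lemma 3). Short explorations from different nodes interfere very little, so the number of positive predictions is concentrated (Lemma 2). Together these yield a more reliable rule than the one we started with.

### 4.3 Optimality of the Exponent

**Theorem 3.** *On the complete graph $K_N$, $\ \max_p\mathbb E\,T=O(N\log^6N)$.*

The estimates in [10, 13] concern typical samples. Appendix B gives the bound on the mean, uniformly in $p$, that is needed for comparison with Theorem 1.

### 4.4 Discussions

**Sampled graph vs. expected graph.** For the renormalized expected adjacency matrix of [1], the depth diverges as $p\to1$. For the sampled graph it tends to $1$. The slowdown in Theorem 1 comes from a phase transition that averaging hides.

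**Mean vs. typical sample.** Theorem 1 bounds an expectation. We do not prove that $T\ge cN_0$ holds with constant probability. The rate $p$ is specified only implicitly, and our constant $c$ is very small.

**Smoothing depth vs. accuracy.** The depth describes the slowest mode under a mask shared by all layers. It gives no guarantee on classification accuracy, and it does not cover layer-wise DropEdge.

## 5 Conclusion

On every connected vertex-transitive graph, DropEdge can postpone over-smoothing to an expected depth linear in the number of nodes. The complete graph is the worst case up to a polylogarithmic factor. Whether the bound always holds with constant probability remains open.

## Appendix A: Proof of Theorem 2

### A.1 Setting

Choose a small absolute constant $\alpha$, and then $\varepsilon$ small in terms of $\alpha$. Put $\xi=\varepsilon^8$ and $\delta=\xi^3$. Choose an integer $m\ge2$ with $(1+\alpha)^{-m}\le\xi$, and set
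$$\eta=\frac{\xi\delta^m}{8m},\qquad c=\xi^3\eta^2 .$$
Constants in $O(\cdot)$ are absolute, and those in $O_\alpha(\cdot)$ depend only on $\alpha$.

In Sections A.1–A.4 we fix real numbers $k>0$ and $s\in[\eta k/2,2\eta k]$. We also fix an invariant family $\mathcal E$ whose members, called *special*, have at least $s$ nodes. Writing $V=V_{\mathcal E}(\omega)$, we assume
$$\mathbb P(k\le V<2k)\ge1-\varepsilon,\qquad \mathbb E\,T\le cN_0.\tag{2}$$
Let $\bar k=\mathbb E[V;V<2k]$, so that $(1-\varepsilon)k\le\bar k\le2k$.

**Weights.** Put $\phi(B)=\min(|B|/k,1)$ for special $B$, and $\phi(B)=0$ otherwise. Let $\Xi(\Gamma)$ be the maximum of $\sum_i\phi(B_i)$ over disjoint node sets $B_i$ that each induce a connected subgraph of $\Gamma$.

If $\Xi(\omega)\ge3r$, we can greedily form $r$ groups of such sets, each of total weight in $[2,3)$. These are edge-disjoint witnesses of $\{V\ge2k\}$. The BK inequality gives $\mathbb P(\Xi(\omega)\ge3r)\le\varepsilon^r$, and hence
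$$\mathbb E(\Xi(\omega)-72)_+\le6\xi^3,\qquad \mathbb E[\Xi(\omega);V\ge2k]\le9\varepsilon.\tag{3}$$

**Tests.** A *test* is an increasing function $F$ from subgraphs of $G$ to $[0,1]$ such that
$$F(\Gamma)-F(\Gamma-B)\le\phi(B)\quad\text{for every component $B$ of }\Gamma.$$
For any node set $S$, the function $\min(V_{\mathcal E}(\Gamma-S)/k,1)$ is a test. So is the minimum of two tests. To a test we attach the decreasing set function
$$u(S)=\mathbb E\,F(\omega-S).$$

**Explorations.** Fix an order on the edges, and consider percolation on an induced subgraph $G'$ of $G$. To explore the cluster $C$ of $x$, start with $W_0=\{x\}$. At step $j$, query the first unqueried edge $e_j$ joining $W_j$ to a node $v_j\notin W_j$. Add $v_j$ if $e_j$ is open. The exploration ends when no such edge remains.

Let $\mathcal F_j$ record the first $j$ answers. Let $\partial_ef$ be the value of $f$ with $e$ open minus its value with $e$ closed. Then
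$$\mathbb E[f\mid\mathcal F_{j+1}]-\mathbb E[f\mid\mathcal F_j]=(\omega_{e_j}-q)\,\mathbb E[\partial_{e_j}f\mid\mathcal F_j].\tag{4}$$

Let $\sigma$ be the first $j$ at which $\mathbb P(|C|<s\mid\mathcal F_j)<\delta$ or the exploration ends. The exploration up to $\sigma$ is the *probe* from $x$. We call $x$ *certified* for a family $\mathcal B$ if
$$\mathbb P(C\in\mathcal B\mid\mathcal F_\sigma)\ge1-\xi .$$
Stopping and certification are fixed functions of the answers, so a probe can be run on any configuration.

**The sweep.** Give the nodes independent exponential clocks of rate $1$. When the clock of a node that is still present rings, remove its cluster, and call that node the *root* of the removal. Let $S_t$ be the set removed by time $t$. Given the history up to time $t$, the graph $\omega-S_t$ is ordinary percolation on $G-S_t$. For $f\ge0$,
$$\mathbb E\sum_{\text{removals}}f(S,x,\omega-S)=\int_0^\infty\mathbb E\sum_{x\notin S_t}f(S_t,x,\omega-S_t)\,dt.\tag{5}$$
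On the left, $x$ is the root and $S$ is the set removed earlier. The same identity holds over any bounded time interval.

**Lemma 1.** *Suppose that $R$ bridges of a cluster lie on one path, and each has at least $s$ nodes on either side. Then $T\ge sR/2$.*

*Proof.* Assume $R\ge1$. On the cluster, let $f(y)$ count those bridges that separate $y$ from the start of the path. Then $\sum_{yz\text{ open}}(f(y)-f(z))^2=R$. Each of the values $0$ and $R$ is taken at least $s$ times. So, with $\bar f$ the $\hat{\mathbf D}$-weighted mean on the cluster,
$$\sum_y\hat{\mathbf D}_{yy}(f(y)-\bar f)^2\ge sR^2/2.$$
The vector $\hat{\mathbf D}^{1/2}(f-\bar f)$, extended by zero, is orthogonal to $\mathcal M$. Its Rayleigh quotient gives $1-\lambda\le2/(sR)$. ∎

### A.2 The number of certified nodes

**Lemma 2.** *Let $\omega$ be percolation on an induced subgraph $G'$, and let $\mathcal B$ be a family. Let $Y(\omega)$ count the certified nodes, and put $\mu=\max_D\mathbb E\,Y(\omega\setminus D)$, the maximum being over all edge sets.*

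1. $\mathbb P\big(Y(\omega)>(1+\alpha)(\mu+\xi k)\big)\le\xi$.
2. *If $\mu\ge k/10$, then $\mathbb P\big(V_{\mathcal B}(\omega)<(1-\alpha)\mu\big)=O_\alpha(\xi)$.*

*Proof.* We first show that for every $D$ and every $1\le j<m$,
$$\mathbb E\,Y(\omega\setminus D)^{j+1}\le(\mu+\xi k)\,\mathbb E\,Y(\omega\setminus D)^j.\tag{6}$$

Call $W_{\sigma-1}$ the *core* of a probe, taken to be empty if $\sigma=0$. Every queried edge meets the core. Every edge found open lies inside the core, except possibly the last one queried.

By the definition of $\sigma$, a core reaches fewer than $s$ nodes through unqueried edges with conditional probability at least $\delta$. Deleting further edges only raises this probability. By Harris's inequality, given $r$ probes, their cores together reach at most $rs$ nodes through unqueried edges with probability at least $\delta^r$.

Condition on the probes from $x_1,\dots,x_j$ in $\omega\setminus D$. Let $Q$ be the set of queried edges and $U$ the union of the cores. Let $z_i$ be the outer endpoint of the last edge queried from $x_i$, if there is one. Put $\omega'=\omega\setminus(D\cup Q)$. The edges outside $Q$ are still independent, so $Y(\omega')$ has conditional mean at most $\mu$.

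The probe from a node $y$ is the same in $\omega\setminus D$ as in $\omega'$, unless its core in $\omega'$ meets $U$ or contains some $z_i$. We bound the expected number of such $y$.

Suppose that the core of $y$ meets $U$, and condition on this probe too. Let $X$ be the set reached from all $j+1$ cores through unqueried edges of $\omega'$. With probability at least $\delta^m$, we have $|X|\le ms$. The set $X$ contains $U$ and $y$, and it is connected once $U$ is contracted to a root. At most one edge of $\omega'$ leaves $X$, namely the last edge queried from $y$.

Thus $X$ is either the whole component of the root or the root's side of a bridge. Two sets of this kind are nested or cover that component. Consequently all such sets of size at most $ms$ together cover at most $2ms$ nodes. The expected number of $y$ whose core meets $U$ is therefore at most $2ms\delta^{-m}$.

The same argument, with root $z_i$ and the core of $y$ alone, bounds the expected number of cores containing $z_i$ by $2s/\delta$. The total is at most $4ms\delta^{-m}\le\xi k$. Multiplying by the indicator that $x_1,\dots,x_j$ are certified, and summing over these nodes, gives (6).

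Part 1 follows from (6) with $D=\varnothing$ and Markov's inequality for $Y^m$.

For part 2, take a maximizing $D$. By (6), $Y(\omega\setminus D)$ has variance at most $\xi k\mu$. So it is at least $(1-\alpha/2)\mu$ with probability $1-O_\alpha(\xi)$.

Now condition on one probe in $\omega\setminus D$ that certifies $x$. Its open edges are open in $\omega$, and the unqueried edges of $\omega$ have their original law. Since $\mathcal B$ is closed under supersets, the cluster of $x$ in $\omega$ belongs to $\mathcal B$ with conditional probability at least $1-\xi$. The expected number of certified nodes for which this fails is at most $\xi\mu$. That number exceeds $\alpha\mu/2$ with probability at most $2\xi/\alpha$. ∎

### A.3 Probes predict the effect of a removal

Fix a test, a number $s'\in\{0,s\}$, and a level $a(S)$ for each node set $S$. Call $x\notin S$ *exceptional for $S$* if both of the following hold:

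- its cluster $C$ in $\omega-S$ satisfies $|C|\ge s'$ and $u(S\cup C)\le a(S)$;
- it is not certified in $G-S$ for the family $\{A:|A|\ge s',\ u(S\cup A)\le a(S)+\alpha/2\}$.

**Lemma 3.** *The expected number of removals in the sweep whose root is exceptional is $O_\alpha(\xi^2)$.*

*Proof.* Fix $S$ and $x$, and explore $C$ in $G-S$. Put
$$w=u(S)-u(S\cup C)\in[0,1],\qquad Z_j=\mathbb E[w\mid\mathcal F_j],\qquad A_j=S\cup W_j.$$
Let $B_j$ be the cluster of $v_j$ when $e_j$ is closed. If that cluster contains $x$, set $B_j=\varnothing$ instead. A nonempty $B_j$ is a cluster of $\omega-A_j$, which is ordinary percolation given $\mathcal F_j$.

We have $Z_j=u(S)-\mathbb E[F(\omega-S-C)\mid\mathcal F_j]$. By (4),
$$Z_{j+1}-Z_j=(\omega_{e_j}-q)\pi_j,\qquad \pi_j=\mathbb E[\Delta_j\mid\mathcal F_j],$$
where $\Delta_j=-\partial_{e_j}F(\omega-S-C)$ satisfies $0\le\Delta_j\le\phi(B_j)$.

**Step 1: light and heavy sets.** Call a connected special set $B$, disjoint from $A$, *$A$-heavy* if
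$$\mathbb P(V\ge2k\mid B\text{ is a cluster of }\omega-A)>1/2.$$
Otherwise call it *$A$-light*. Enlarging $A$ away from $B$ forces fewer edges to be closed, so a heavy set stays heavy.

By invariance, $\mathbb P(v\text{ lies in a special cluster},\,V<2k)$ is constant on each orbit. Its sum over all $v$ is at most $2k$, so each term is at most $2k/N_0$. Summing the definition of lightness over the possible clusters of $v$ gives
$$\mathbb P(\text{the cluster of $v$ in $\omega-A$ is $A$-light})\le\theta:=4k/N_0.\tag{7}$$
In the same way, by (3),
$$\mathbb E\sum_{B\ A\text{-heavy cluster of }\omega-A}\phi(B)\ \le\ 2\,\mathbb E[\Xi(\omega);V\ge2k]\le18\varepsilon.\tag{8}$$

Split $\pi_j=\pi_j^{\rm L}+\pi_j^{\rm H}$ according to whether $B_j$ is $A_j$-light or $A_j$-heavy. Then $\pi^{\rm L}_j\le\theta$ and $\pi_j^{\rm H}\le18\varepsilon$. For $j\ge\sigma$, this splits $Z_j-Z_\sigma$ into two martingales $M^{\rm L}_j+M^{\rm H}_j$.

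**Step 2: the heavy part.** Let $g_j$ be the sum of $\phi(B)$ over the $A_j$-heavy clusters $B\ne C$ of $\omega-S$. Put $\Psi_j=\mathbb E[g_j\mid\mathcal F_j]$. Then $0\le\Psi_j\le18\varepsilon$ by (8), and $g_{j+1}\ge g_j$.

Opening $e_j$ removes $B_j$ from the sum, so $-\mathbb E[\partial_{e_j}g_j\mid\mathcal F_j]\ge\pi_j^{\rm H}$. Since $\Psi_{j+1}\ge\mathbb E[g_j\mid\mathcal F_{j+1}]\ge0$, identity (4) gives
$$\mathbb E[\Psi_{j+1}^2\mid\mathcal F_j]\ge\Psi_j^2+q(1-q)(\pi_j^{\rm H})^2 .$$
Hence, from any stopping time, the remaining conditional variance of $M^{\rm H}$ is at most $(18\varepsilon)^2$.

By the maximal inequality, $M^{\rm H}$ then moves by $36\varepsilon$ with conditional probability at most $1/4$. Its steps have size at most $18\varepsilon$. Put $\gamma=\alpha/20$. By iteration, the conditional probability that it moves by $\gamma$ is at most
$$4^{-\lfloor\gamma/(54\varepsilon)\rfloor}\le\xi^3.\tag{9}$$

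**Step 3: the light part.** Call $e_j$ *big* if $B_j$ is special and, with $e_j$ closed, $|C|\ge s$ and $\Xi(C)<72$. Here $\Xi(C)$ refers to the open subgraph on $C$. Consider the increasing function
$$\Theta=\mathbf 1\{|C|\ge s\}+(\Xi(C)-72)_+ .$$
If $e_j$ is not big, then $\partial_{e_j}\Theta\ge\phi(B_j)\ge\Delta_j$. Therefore
$$(\pi_j^{\rm L})^2\le\pi_j\,\mathbb E[\partial_{e_j}\Theta\mid\mathcal F_j]+\theta\,\mathbb E[\Delta_j;e_j\text{ big}\mid\mathcal F_j].$$

Multiply by $q(1-q)$, sum over $j\ge\sigma$, and take expectations. By (4), the first term gives $\mathbb E\operatorname{Cov}(w,\Theta\mid\mathcal F_\sigma)$. This covariance vanishes if the exploration has ended at $\sigma$. Otherwise $\mathbb P(|C|<s\mid\mathcal F_\sigma)<\delta$, and the covariance is at most $\delta Z_\sigma+\mathbb E[(\Xi(C)-72)_+\mid\mathcal F_\sigma]$.

In the second term, neither $\Delta_j$ nor bigness depends on the state of $e_j$. So the factor $q$ may be replaced by the indicator that $e_j$ is open. For an open $e_j$, monotonicity of $F$ gives
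$$\Delta_j\le\Delta:=F(\omega-S)-F(\omega-S-C).$$
Let $R$ be the number of big open edges. We obtain
$$\mathbb E(M^{\rm L}_\infty)^2\le\mathbb E\big[\delta w+(\Xi(C)-72)_++\theta R\Delta\big].\tag{10}$$

Each big open edge is a bridge of $C$ with at least $s$ nodes on both sides. Consider the far sides of these bridges, as seen from $x$. The minimal ones are disjoint, connected and special. The near side of any one of their bridges contains all the others and has $\Xi<72$. So there are at most $73k/s$ minimal far sides.

Fix a path from $x$ to each minimal far side. Every big open edge lies on one of these paths. By Lemma 1, when $C$ is a cluster of $\omega$,
$$R\le146\,kT/s^2.\tag{11}$$

**Step 4: prediction.** Let $\mathcal X=\{|w-Z_\sigma|>5\gamma\}$. Suppose that $\mathcal X$ holds and $\max_j|M_j^{\rm L}|\le\gamma$. Then $|M^{\rm H}_\infty|>4\gamma$.

Let $\tau$ be the first time at which $|M^{\rm H}|\ge2\gamma$. We have $|M^{\rm H}_\tau|\le3\gamma$ and $|Z_\tau-Z_\sigma|\ge\gamma$. Thus the nonnegative martingale $Z$ has reached $\gamma$ by time $\tau$, which has probability at most $\mathbb Ew/\gamma$. After $\tau$, the martingale $M^{\rm H}$ must still move by $\gamma$. By (9) and the maximal inequality,
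$$\mathbb P(\mathcal X)\le\gamma^{-2}\,\mathbb E(M_\infty^{\rm L})^2+\gamma^{-1}\xi^3\,\mathbb Ew.$$

We sum this bound over the sweep using (5). The values of $w$ add up to at most $1$, and so do those of $\Delta$. The values of $(\Xi(C)-72)_+$ add up to at most $(\Xi(\omega)-72)_+$. By (2), (3), (10) and (11), the expected number of removals for which $\mathcal X$ occurs is
$$O_\alpha\Big(\xi^3+\frac{k^2}{s^2}\cdot\frac{\mathbb E\,T}{N_0}\Big)=O_\alpha(\xi^3).$$

Finally, suppose that $x$ is exceptional and $\mathcal X$ fails. Then $u(S)-Z_\sigma\le a(S)+5\gamma$ and $\mathbb P(|C|<s'\mid\mathcal F_\sigma)\le\delta$. Given these two $\mathcal F_\sigma$-measurable facts, $C$ lies outside the stated family with conditional probability at most $\delta+\mathbb P(\mathcal X\mid\mathcal F_\sigma)$.

As $x$ is not certified, $\mathbb P(\mathcal X\mid\mathcal F_\sigma)\ge\xi/2$. So $x$ is exceptional with probability at most $(1+2/\xi)\mathbb P(\mathcal X)$. Summing over the sweep proves the lemma. ∎

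### A.4 Upper and lower bounds on volume

For a test, a set $S$ and $b>0$, let $\mu(S,b)$ be the number $\mu$ of Lemma 2 for the graph $G-S$ and the family $\{A:u(S\cup A)\le u(S)-b\}$.

**Lemma 4.** *For every fixed $S$ and all $b,h>0$,*
$$\mathbb P\big(u(S\cup S_h)\le u(S)-b\big)\le\Big(1+\frac{1-u(S)}b\Big)(h\bar k+\varepsilon).\tag{12}$$
*Moreover, $\mu(S,\alpha/2)=O_\alpha(k)$. If $u(S)\ge1-17\alpha$ and $b\ge0.3$, then $\mu(S,b)\le\bar k+O(\alpha k)$.*

*Proof.* Let $\mathcal N$ be the event that no special cluster is removed by time $h$. Then $\mathbb P(\mathcal N^c)=\mathbb E[1-e^{-hV}]\le h\bar k+\varepsilon$.

On $\mathcal N$ we have $F(\omega-S)=F(\omega-S-S_h)$, because subsets of non-special sets are not special. Conditioning on the history of the sweep,
$$\begin{aligned}\mathbb E[u(S)-u(S\cup S_h);\mathcal N]&=\mathbb E[u(S)-F(\omega-S);\mathcal N]\\&=\mathbb E[F(\omega-S)-u(S);\mathcal N^c]\le(1-u(S))\,\mathbb P(\mathcal N^c).\end{aligned}$$
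Markov's inequality gives (12).

For the bounds on $\mu=\mu(S,b)$, we may assume $\mu\ge k/10$. By Lemma 2(2), the left side of (12) is at least
$$(1-O_\alpha(\xi))\big(1-e^{-(1-\alpha)h\mu}\big).$$
For $b=\alpha/2$ and $h=\alpha/(20k)$, the right side of (12) is at most $1/2$, so $\mu=O_\alpha(k)$. In the other case take $h=\alpha/k$. The right side is then at most $(1+O(\alpha))h\bar k$, so $\mu\le(1+O(\alpha))\bar k$. ∎

**Lemma 5.** *Suppose that a test has $u(\varnothing)\ge1-\alpha$, and let $\mathcal B=\{A:u(A)\le1/2\}$. Then $V_{\mathcal B}(\omega)\le\bar k+O(\alpha k)$ with probability $1-O_\alpha(\xi)$.*

*Proof.* Put $h=\xi/k$. We first show that
$$\mathbb P\big(u(S_h)<1-17\alpha\big)=O_\alpha(\xi).\tag{13}$$

Apply Lemma 3 with $s'=0$ and $a(S)=u(S)-\alpha$. By (5) and Lemma 4, the expected number of removals by time $h$ that lower $u$ by at least $\alpha$ is at most
$$h\max_S\mu(S,\alpha/2)+O_\alpha(\xi^2)=O_\alpha(\xi).$$
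If there is no such removal, a total fall of $16\alpha$ contains eight successive falls of at least $\alpha$.

A sweep continued from $S$ for time $h$ can be coupled to stay inside $S\cup S_h$. So by (12), each of these falls has conditional probability $O_\alpha(\varepsilon)$. Since $\varepsilon^8=\xi$, this proves (13).

Next apply Lemma 3 with $s'=0$ and $a=1/2$. By (5), there is a fixed $t\le h$ at which the expected number of nodes exceptional for $S_t$ is $O_\alpha(\xi^2/h)=O_\alpha(\xi k)$. With probability $1-O_\alpha(\xi)$ there are at most $\alpha k$ of them.

If $u(S_t)\ge1-17\alpha$, then no cluster in $\mathcal B$ has been removed by time $t$. Every node of such a cluster is either exceptional or certified in $G-S_t$ for $\{A:u(S_t\cup A)\le(1+\alpha)/2\}$. By Lemma 2(1) and Lemma 4, the number of certified nodes is at most $\bar k+O(\alpha k)$ with conditional probability at least $1-\xi$. Together with (13), this proves the lemma. ∎

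For the next lemma, let $\Omega$ be the event that $k\le V<2k$ and that every special cluster $K$ with $|K|\ge0.9k$ satisfies $V-|K|\le k/5$. On $\Omega$ there is at most one such $K$. Put $\tilde k=\mathbb E[|K|;\Omega]$, with $|K|=0$ if there is none.

**Lemma 6.** *Let $F=\min(V_{\mathcal E}/k,1)$. Suppose that $\mathbb P(\Omega)\ge1-\varepsilon'$ with $0<\varepsilon'\le\varepsilon$, and that $\tilde k\ge k/2$. Then there is a fixed set $S$ with $u(S)\ge1-\sqrt{\varepsilon'}$ such that*
$$\mathcal B=\{A:|A|\ge s,\ u(S\cup A)\le0.4\}$$
*satisfies $V_{\mathcal B}(\omega-S)\ge\tilde k-O(\alpha k)$ with probability $1-O_\alpha(\xi)$.*

*Proof.* Let $\rho$ be the first time a special cluster is removed, and put $h=\alpha/k$. The probability that $\rho\le h$ and this cluster has at least $0.9k$ nodes is at least
$$\mathbb E\big[(1-e^{-h|K|})e^{-2hk};\Omega\big]\ge(1-3\alpha)h\tilde k.$$
We discard two unlikely events.

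The first is that $u(S_t)<1-\sqrt{\varepsilon'}$ for some $t<\rho$. At the first such time, $u(S_t)$ is the conditional mean of $F(\omega)$. Since $\mathbb E[1-F(\omega)]\le\varepsilon'$, this event has probability at most $\sqrt{\varepsilon'}$.

The second is that the cluster removed at $\rho$ has at least $0.9k$ nodes and $u(S_\rho)>0.3$. Given this, $F(\omega-S_\rho)>0.2$ with probability at least $0.1$, and in that case $\Omega$ fails. So this event has probability at most $10\varepsilon'$.

Now apply Lemma 3 with $s'=s$ and $a=0.3$. Consider the removals by time $h$ that start from a set $S$ with $u(S)\ge1-\sqrt{\varepsilon'}$ and whose root is certified for the corresponding $\mathcal B$. Their expected number is at least $h(\tilde k-O(\alpha k))$. By (5), for some such $S$ the expected number of certified nodes in $G-S$ is at least $\tilde k-O(\alpha k)$. Lemma 2(2) finishes the proof. ∎

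### A.5 Improving the family

We now prove Theorem 2. Let $(k,\mathcal E)$ attain $\operatorname{def}(q)\le\varepsilon$, and put $s=\eta k$. Then (2) holds.

Special sets now have at least $k$ nodes. Hence $F=\min(V_{\mathcal E}/k,1)$ is the indicator that a special component exists. On $\{k\le V<2k\}$ there is exactly one special cluster $K$. Lemma 6 applies with $\varepsilon'=\varepsilon$ and $\tilde k=\bar k$. Let $S$ and $\mathcal B$ be the set and family that it provides.

**Round 1: an invariant family of concentrated volume.** For an automorphism $g$, let $U_g$ be the union of the clusters of $\omega$ that belong to
$$g\mathcal B=\{A:|A|\ge s,\ u(gS\cup A)\le0.4\}.$$
By Lemma 6 and symmetry, $|U_g|\ge\bar k-O(\alpha k)$ with probability $1-O_\alpha(\xi)$.

The test $\Gamma\mapsto\min\big(F(\Gamma-S),F(\Gamma-gS)\big)$ has mean at least $1-2\sqrt\varepsilon\ge1-\alpha$. The family that Lemma 5 attaches to it contains $\mathcal B\cup g\mathcal B$. So $|U_{\rm id}\cup U_g|\le\bar k+O(\alpha k)$ with probability $1-O_\alpha(\xi)$. Therefore, for each $g$, with probability $1-O_\alpha(\xi)$,
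$$\big||U_{\rm id}|-\bar k\big|=O(\alpha k),\qquad |U_g\,\triangle\,U_{\rm id}|=O(\alpha k).\tag{14}$$
By Markov's inequality, with probability $1-O_\alpha(\xi)$, (14) holds for at least three quarters of all $g$.

Let $\mathcal E_1$ consist of the sets that belong to $g\mathcal B$ for at least half of all $g$. This is an invariant family whose members have at least $s$ nodes. Let $U$ be the union of the clusters in $\mathcal E_1$.

A node of $U\,\triangle\,U_{\rm id}$ lies in $U_g\,\triangle\,U_{\rm id}$ for at least half of all $g$. So for at least a quarter of all $g$, it lies there and (14) holds. Double counting gives $|U\,\triangle\,U_{\rm id}|=O(\alpha k)$. Put $k_1=0.99\bar k$. With probability $1-O_\alpha(\xi)$,
$$|V_{\mathcal E_1}(\omega)-\bar k|=O(\alpha k),\quad\text{and so}\quad k_1\le V_{\mathcal E_1}(\omega)\le1.03k_1.\tag{15}$$

We also check that this volume is often carried by one cluster. Given that a special set $B$ is a cluster, $u(B)$ is the probability that another special cluster exists. By (3),
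$$\mathbb E\sum_{B\text{ special cluster}}u(B)\le\mathbb E[\Xi(\omega);V\ge2k]\le9\varepsilon.$$
So with probability $1-O(\varepsilon)$, the cluster $K$ exists and $u(K)\le0.4$. In that case $K\in g\mathcal B$ for every $g$, and hence $K\in\mathcal E_1$.

The variable $\kappa=V\mathbf 1\{V<2k\}$ lies in $[0,2k]$, has mean $\bar k$, and equals $|K|$ when it is nonzero. By the preceding paragraph and (15),
$$\mathbb E(\bar k-\kappa)_+=\mathbb E(\kappa-\bar k)_+=O(\alpha k).$$
Thus with probability $1-O(\alpha)$, some cluster in $\mathcal E_1$ has at least $0.9k_1$ nodes.

**Round 2: a single large cluster.** The triple $(\mathcal E_1,k_1,s)$ satisfies the assumptions of Section A.1. By (15) and the last paragraph, Lemma 6 applies to it with $\varepsilon'=O_\alpha(\varepsilon^8)$. Write $F_1$ and $u_1$ for its test and set function.

We obtain a set $S'$ with $u_1(S')\ge1-O_\alpha(\varepsilon^4)$, and a family $\mathcal B'$ whose members satisfy $u_1(S'\cup A)\le0.4$. Put $\omega'=\omega-S'$. With probability $1-O_\alpha(\xi)$,
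$$V_{\mathcal B'}(\omega')\ge k_1/4,\qquad V_{\mathcal E_1}(\omega')<2k_1.\tag{16}$$

Sweep $\omega'$ for time $\varepsilon^2/k_1$. Let $\mathcal Y$ be the event that some cluster in $\mathcal B'$ is removed, while the removed clusters in $\mathcal E_1$ have total size below $0.55k_1$. On $\mathcal Y$, the conditional mean of $F_1(\omega')$ given the history is at most $0.55+0.4$. Hence
$$\mathbb P(\mathcal Y)\le20\,(1-u_1(S'))=O_\alpha(\varepsilon^4).$$

On the other hand, suppose that $\omega'$ satisfies (16) and has no cluster in $\mathcal E_1$ of size at least $0.55k_1$. Then $\mathcal Y$ occurs whenever a cluster in $\mathcal B'$ is removed and at most one cluster in $\mathcal E_1$ is removed. So
$$\mathbb P(\mathcal Y\mid\omega')\ge1-e^{-\varepsilon^2/4}-(2\varepsilon^2)^2\ge\varepsilon^2/5 .$$
Comparing the two bounds, $\omega'$ has a cluster in $\mathcal E_1$ of size at least $0.55k_1$ with probability $1-O_\alpha(\varepsilon^2)$. The same is then true of $\omega$.

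Finally, let $k_2=\lceil0.55k_1\rceil$ and $\mathcal E_2=\{A\in\mathcal E_1:|A|\ge k_2\}$. By (15), with probability $1-O_\alpha(\varepsilon^2)$,
$$k_2\le V_{\mathcal E_2}(\omega)\le1.03k_1<2k_2 .$$
Therefore $\operatorname{def}(q)=O_\alpha(\varepsilon^2)\le\varepsilon/2$. ∎

## Appendix B: Proof of Theorem 3

Let $N$ be large and put $\Lambda=\log N$. Since $\mathbf A+\mathbf D\succeq0$, every eigenvalue of $\hat{\mathbf A}$ is at least $-1+2/N$. On a cluster $C$ with at least one edge, Cauchy–Schwarz along shortest paths shows that the gap below the eigenvalue $1$ is at least $1/(\operatorname{vol}(C)\operatorname{diam}(C))$, where $\operatorname{vol}(C)=\sum_{y\in C}\hat{\mathbf D}_{yy}$. Thus
$$T\le\max\Big(N/2,\ \max_C\operatorname{vol}(C)\operatorname{diam}(C)\Big)\le N^3.\tag{17}$$
It suffices to prove $T=O(N\Lambda^6)$ with probability $1-O(N^{-3})$.

**Dense case.** Suppose $qN\ge C_0\Lambda$ for a large constant $C_0$. By [9], with probability at least $1-N^{-3}$, the normalized Laplacian of $\omega$ is within $O(\sqrt{\Lambda/(qN)})$ of that of $K_N$ in operator norm. Its gap is then at least $1/2$. Adding self-loops at most halves the gap, so $T\le\max(N/2,4)$.

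**Sparse case.** Suppose $qN<C_0\Lambda$. All estimates below hold outside events of probability $O(N^{-4})$. All degrees are $O(\Lambda)$. By (17) and a union bound, it is enough to show that breadth-first search from a fixed node has $O(N\Lambda^5/n)$ levels, where $n$ is the size of its cluster.

Process one node per step. Let $r_t$ be the number of undiscovered nodes after $t$ steps, and let $Q_t=N-r_t-t$ be the queue length. Each undiscovered node is found independently with probability $q$ at each step. We continue this rule formally after the first zero of $Q$, which occurs at $t=n$.

Once $qr_t<1/2$, the rest of the search is dominated by at most $N$ branching processes of mean $1/2$, and it lasts $O(\Lambda)$ levels. So we assume $qN\ge1/2$ and count only the earlier levels.

*The middle of the search.* The increments of $r_t$ are binomial. By Bernstein's inequality, every increment $Q_t-Q_{t'}$ with $t,t'\le N$ is within $O(\Lambda\sqrt{|t-t'|})$ of its mean.

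The function $\mathbb EQ_t=N-(N-1)(1-q)^t-t$ is concave. At $n/2$ it exceeds its chord over $[0,n]$ by
$$\tfrac12(N-1)\big(1-(1-q)^{n/2}\big)^2=\Omega(n^2/N).$$
With $\tau=\min(t,n-t)$, concavity and $Q_0,Q_n\ge0$ give
$$Q_t\ge\Omega(n\tau/N)-O(\Lambda\sqrt\tau)\qquad(0\le t\le n).$$
So $Q_t=\Omega(n\tau/N)$ when $\tau\ge v_0:=C_1(N\Lambda/n)^2$, for a large constant $C_1$. A ball of size $t$ is followed by a ball of size $t+Q_t$. Hence only $O(N\Lambda/n)$ levels end in this range.

*The two ends.* We claim that every interval of $v\le N$ steps contains $O(\Lambda^4\sqrt v)$ levels. Cut the interval into $O(\Lambda)$ pieces of length at most $1/q$. On one piece, consider the sum of $1/Q_t$ over the times $t<n$ with $qr_t\ge1/2$.

Given the past at such a time, $r_{t+j}$ is binomial with variance $\Omega(j)$ for $1\le j\le1/q$. Its point probabilities are $O(j^{-1/2})$, so the term at time $t+j$ has conditional mean $O(\Lambda/\sqrt j)$. The remaining sum therefore always has conditional mean $O(\Lambda\sqrt v)$.

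Each term is at most $1$. Applying Markov's inequality $O(\Lambda)$ times in succession bounds the sum by $O(\Lambda^2\sqrt v)$ with probability $1-N^{-10}$. A union bound covers all pieces of all intervals.

While a level of size $z$ is processed, $Q_t=O(z\Lambda)$. So each level contributes $\Omega(1/\Lambda)$ to these sums, which proves the claim.

Each end of the search has at most $v_0$ steps. It therefore contains $O(\Lambda^4\sqrt{v_0})=O(N\Lambda^5/n)$ levels. ∎
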